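# Online Kernel Selection: Optimal High-Probability Regret in the Effective Number of Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

An online kernel selection algorithm evaluates one of $m$ kernels on each of $T$ examples and competes with the best predictor of the best kernel. Existing guarantees for Lipschitz losses hold in expectation, and they are of order at least $\sqrt{mT}$ however poor most of the kernels are. We replace $m$ by an effective number of kernels $m_{\mathrm{eff}}\le m$, defined for every individual sequence. A kernel is discounted once it has fallen behind the leader, and it stays discounted even if it later becomes the best. Our algorithm has three properties: (i) its regret is $O(\sqrt{(1+m_{\mathrm{eff}})T\ln(m/\delta)})$ with probability $1-\delta$; (ii) a first-order version withstands adaptive adversaries and, on i.i.d. data with a unique best kernel, has a leading term that depends on $m$ only logarithmically; (iii) for small $\delta$, the bound in (i) is optimal up to a universal constant for every admissible profile of lags, although the algorithm is not told the profile.

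## Introduction

The candidate kernels for a learning task usually differ widely in quality. A selection method should therefore spend little computation on the poor ones, and should lose little accuracy because of them.

Yang et al. (2012) addressed the first goal with Online Kernel Selection (OKS), which samples and updates one kernel per example. Their main theorem bounds the expected regret against bounded predictors by $O(\sqrt{mT\ln m})$. They left high-probability bounds open. Their bound concerns a weight vector $\mathbf q_t$ that differs from the sampling distribution. For the predictor that is actually evaluated, the analysis gives order $m^{1/3}T^{2/3}$, which Li and Liao (2022) improved to $O(\sqrt{mT}\ln^{2/3}T)$ plus a lower-order term in $T$.

These bounds do not address the second goal, since a useless kernel adds as much to them as a close competitor. Discarding useless kernels is unsafe, because on an arbitrary sequence any kernel may recover.

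We show that a recovery can pay for itself. If a kernel trails the learner by $\sigma$, the learner can afford a future regret of order $\sigma$ against that kernel. It can then monitor the kernel at a cost of about $1/\sigma$ per round. The resulting regret bound is the solution of a one-line equation in the largest lags of the kernels, and we prove a matching lower bound.

## Related Work

Besides the results above, Li and Liao (2022) give bounds for smooth losses that improve when most kernels are good. Ours improve when most kernels are bad. Liao and Li (2021) obtain high-probability bounds of worst-case order $\tilde O(\sqrt{mT})$, but evaluate two predictors per round.

Kernel selection is an instance of combining learners under bandit feedback (Agarwal et al. 2017; Foster et al. 2020). That literature has tools for removing logarithms from the worst-case expected regret, which is not our aim. Arora, Marinov, and Mohri (2021) prove gap-dependent expected bounds for stochastic rewards. Pacchiano, Dann, and Gentile (2022) prove high-probability adversarial and stochastic bounds for nested classes, with a larger polynomial dependence on the number of learners.

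For ordinary bandits, best-of-both-worlds algorithms exploit gaps in stochastic or nearly stochastic data (Bubeck and Slivkins 2012; Auer and Chiang 2016; Zimmert and Seldin 2021). The closest results for individual sequences are those of Seldin and Slivkins (2014) and Pogodin and Lattimore (2019), where cumulative losses must eventually separate at a linear rate. We need neither a persistent leader nor a persistent gap.

Several of our tools are borrowed. The weights follow Prod with multiple learning rates (Gaillard, Stoltz, and van Erven 2014). The estimates use implicit exploration (Neu 2015) and a bonus as in Exp3.P (Auer et al. 2002). Foster et al. (2020) use a bonus to pay for the regret of base learners. Lemma 6 uses the auxiliary iterates of Nemirovski et al. (2009). Auer and Chiang (2016) exploit negative regret, and their lower bound lets a bad arm improve in a late phase. We build on both ideas. Worst-case high-probability lower bounds for bandits are due to Gerchinovitz and Lattimore (2016).

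Our contributions are (i) a rule that sets each kernel's learning rate from a certified lag; (ii) a high-probability regret bound in terms of the lags of an arbitrary sequence; and (iii) a matching lower bound for each admissible lag profile.

## Online Kernel Selection

Let $\kappa_1,\dots,\kappa_m$, with $m\ge2$, be kernels satisfying $\kappa_i(\mathbf x,\mathbf x)\le1$. Let $\mathcal F_i$ be the ball of radius $U$ in $\mathcal H_{\kappa_i}$. The loss $\ell(z,y)$ is convex and $G$-Lipschitz in $z$. In round $t$ the learner chooses $i_t\in[m]$, accesses $\mathbf x_t$ only through $\kappa_{i_t}(\mathbf x_t,\cdot)$, predicts, and sees $y_t$.

We rescale so that $U=G=1$. **All regrets and lags are thus in units of $UG$.** Put $\ell_t(f)=\ell(f(\mathbf x_t),y_t)-\ell(0,y_t)$. On each $\mathcal F_i$ we have $|\ell_t|\le1$, and subgradients satisfy $\|\nabla\ell_t\|\le1$. Define

$$L^t(f)=\sum_{s\le t}\ell_s(f),\qquad L_i^t=\min_{f\in\mathcal F_i}L^t(f),\qquad L_*^t=\min_iL_i^t .$$

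The regret $\mathrm{Reg}_T$ is the learner's total loss, shifted in the same way, minus $L_*^T$. The *lag* and the *record lag* of kernel $i$ are

$$D_i^t=L_i^t-L_*^t,\qquad M_i^t=\max_{0\le s\le t}D_i^s .$$

Both depend only on the data.

Fix $\delta\in(0,1)$, let $\Lambda=\ln(4m^3/\delta)$, and assume $T\ge\max\{m,\Lambda\}$. For a nonnegative array $g=(g_i^t)$, let $R(g)$ be the unique positive solution of

$$R=\Lambda\sum_{t=1}^T\sum_{i=1}^m\frac1{R+g_i^t}.\tag{1}$$

The right side decreases in $R$ and in $g$. Hence $R(g)$ decreases in $g$, $R(g)\le R(0)=\sqrt{mT\Lambda}$, and

$$R(g)\le r+\Lambda\sum_{t,i}\frac1{r+g_i^t}\qquad\text{for every }r>0.\tag{2}$$

The effective number of kernels is

$$m_{\mathrm{eff}}=\frac{R(M)^2}{T\Lambda}=\frac1T\sum_{t,i}\frac{R(M)}{R(M)+M_i^t}\le m .$$

### A General Algorithm and its Regret Bound

Each kernel carries a *scale* from the grid

$$\mathcal S=\{2^k\sigma_0:0\le k\le\lceil\log_2m\rceil\},\qquad\sigma_0=\sqrt{T\Lambda}.$$

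The grid has at most $m$ elements, and its largest element $\bar\sigma$ lies in $[m\sigma_0,2m\sigma_0]$. Write

$$h_i^t(f)=\ell_t(f_i^t)+\langle\nabla\ell_t(f_i^t),f-f_i^t\rangle$$

for the linearization of $\ell_t$ at the current predictor $f_i^t$. The *exact* version of Algorithm 1 uses $\phi_i^t=\ell_t$, and the *linear* version uses $\phi_i^t=h_i^t$. In both, $h_i^t\le\phi_i^t\le\ell_t$.

**Algorithm 1: Kernel Selection with Certified Lags**

1. Set $f_i^1=0$, $w_i^1=1$ and $\sigma_i^1=\sigma_0$ for all $i$. Repeat Steps 2–8 for $t=1,\dots,T$.
2. Set $\eta_i^t=\Lambda/\sigma_i^t$ and $p_i^t=\eta_i^tw_i^t/\sum_j\eta_j^tw_j^t$.
3. Draw $i_t\sim\mathbf p_t$, predict $f_{i_t}^t(\mathbf x_t)$, and receive $y_t$.
4. Set
$$u_i^t=\frac{I(i=i_t)}{p_i^t+\eta_i^t},\quad b_i^t=\frac{\eta_i^t}{p_i^t+\eta_i^t},\quad c_i^t=u_i^t\ell_t(f_i^t)-14b_i^t,\quad\bar c_t=\sum_ip_i^tc_i^t .$$
5. Set $w_i^{t+1}=w_i^t\big(1+\eta_i^t(\bar c_t-c_i^t)/32\big)$.
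6. Let $f_i^{t+1}$ be the projection of $f_i^t-\eta_i^tu_i^t\nabla\ell_t(f_i^t)$ onto $\mathcal F_i$.
7. With $A_t=\sum_{s\le t}\bar c_s$, $B_i^t=\sum_{s\le t}b_i^s$ and $Q_t=\sum_{s\le t}\sum_j\eta_j^s$, set
$$Z_i^t=\min_{f\in\mathcal F_i}\sum_{s\le t}u_i^s\phi_i^s(f),\qquad\Gamma_i^t=Z_i^t-8B_i^t-A_t .$$
8. Let $\sigma_i^{t+1}$ be the smallest element of $\mathcal S$ that is at least $\max\{\sigma_i^t,Q_t,\Gamma_i^t/120\}$, or $\bar\sigma$ if there is none. If $\sigma_i^{t+1}>\sigma_i^t$, reset $w_i^{t+1}=1$.

The main steps have the following roles.

- **Step 4:** Only the sampled kernel is evaluated. The bonus $14b_i^t$ offsets the estimation and learning errors of a rarely sampled kernel.
- **Step 7:** $A_t$ approximates the learner's loss, and $\Gamma_i^t$ is a conservative estimate of how far kernel $i$ trails it. The quantity $Q_t$ is the cost of exploration so far.
- **Step 8:** A trailing kernel receives a smaller learning rate, and so adds less to $Q_t$. The reset ensures that the certified lag covers all later regret against this kernel at its new scale.

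Both versions evaluate $\kappa_{i_t}$ only on the examples assigned to kernel $i_t$, and only $Z_{i_t}$ changes in round $t$. In the linear version, $Z_i^t$ is the minimum of an affine function over a ball and has a closed form, so a round takes $O(m+t)$ operations, as in OKS. The exact version also solves a convex program, using kernel values that have already been computed.

**Theorem 1.** *For every fixed sequence of examples, the exact version satisfies, with probability at least $1-\delta$,*

$$\mathrm{Reg}_T\le C\big(\sqrt{T\Lambda}+R(M)\big)=O\Big(\sqrt{(1+m_{\mathrm{eff}})\,T\ln(m/\delta)}\Big),$$

*where $C$ is a universal constant. With $\delta=m^{-2}$ it also satisfies*

$$\mathrm E\sum_{t=1}^T\sum_{i=1}^mp_i^t\,\ell_t(f_i^t)\le L_*^T+O\Big(\sqrt{(1+m_{\mathrm{eff}})\,T\ln m}\Big).$$

The proof is in the appendix. The second inequality is the guarantee of Yang et al. (2012) for bounded predictors, with $1+m_{\mathrm{eff}}$ in place of $m$. It needs no assumed bound on the loss values, and it applies to the distribution that is actually sampled. The first inequality answers their question about high-probability bounds.

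For example, suppose that all but $k\ge1$ of the kernels lag by $H$ at some time during the first $t_1$ rounds. By (2),

$$\mathrm{Reg}_T=O\Big(\sqrt{(kT+mt_1)\Lambda}+mT\Lambda/H\Big).$$

If $t_1\le T/m$ and $H\ge m\sqrt{T\Lambda}$, this is $O(\sqrt{kT\Lambda})$, whatever happens after round $t_1$.

The linear version has an analogous guarantee in terms of the lags of its own predictors,

$$\widetilde M_i^t=\max_{0\le\tau\le t}\Big(\sum_{s\le\tau}\ell_s(f_i^s)-L_*^\tau\Big).$$

**Theorem 2.** *Let $(\mathbf x_t,y_t)$ depend arbitrarily on rounds $1,\dots,t-1$. With probability at least $1-\delta$, the linear version satisfies*

$$\mathrm{Reg}_T\le C\big(\sqrt{T\Lambda}+R(\widetilde M)\big)\le2C\sqrt{mT\Lambda}.$$

Now let the examples be i.i.d., and put $\bar\ell(f)=\mathrm E\,\ell_t(f)$. Let $f^*$ minimize $\bar\ell$ over $\bigcup_i\mathcal F_i$, and let $\Delta_i=\min_{\mathcal F_i}\bar\ell-\bar\ell(f^*)$. Order the kernels so that $0=\Delta_1\le\dots\le\Delta_m$.

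**Corollary 3.** *With probability at least $1-2\delta$, for every $k\in[m]$ such that $k=m$ or $\Delta_{k+1}>0$, the linear version satisfies*

$$\mathrm{Reg}_T\le O\Big(\sqrt{kT\Lambda}+\Lambda\sum_{i>k}\frac{\ln(1+\sqrt T\Delta_i)}{\Delta_i}\Big).$$

*The same bound holds for $\sum_t\big(\bar\ell(f_{i_t}^t)-\bar\ell(f^*)\big)$.*

*Proof.* The variable $\ell_s(f_i^s)-\ell_s(f^*)$ lies in $[-2,2]$ and has mean at least $\Delta_i$ given the earlier rounds. By the maximal Azuma–Hoeffding inequality, $\widetilde M_i^t\ge t\Delta_i-3\sigma_0$ for all $i$ and $t$, except with probability $me^{-\Lambda}$.

Apply (2) with $r=4\sqrt k\,\sigma_0$. The first $k$ kernels contribute at most $\Lambda kT/r\le r$. Each other kernel contributes at most

$$\Lambda\sum_t\frac1{\sigma_0+t\Delta_i}\le\frac{\Lambda\ln(1+\sqrt T\Delta_i)}{\Delta_i}.$$

Theorem 2 gives the first claim. By Azuma–Hoeffding again, the sum of excess risks is at most $\mathrm{Reg}_T+3\sigma_0$, except with probability $e^{-\Lambda}$. ∎

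Thus, when the best kernel is unique, the single-kernel predictor of a uniformly random round has average excess risk $O\big(\sqrt{\Lambda/T}+\frac{\Lambda\ln T}{T}\sum_{i>1}\Delta_i^{-1}\big)$. The factor $\sqrt m$ has left the leading term.

### Online Kernel Selection for Classification

Let $\ell(z,y)=\max(0,1-yz)$ with $y\in\{\pm1\}$. This loss is at least one on a mistake. So with probability at least $1-\delta$, the exact version makes at most

$$\min_{i\in[m]}\min_{f\in\mathcal F_i}\sum_{t=1}^T\ell(f(\mathbf x_t),y_t)+CU\big(\sqrt{T\Lambda}+R(M)\big)$$

mistakes, where we have restored the radius $U$.

The hinge loss also shows that equation (1) gives the right rate. Call $g$ *admissible* if $g_1^t=0$, $g_i^0=0$ and $0\le g_i^t-g_i^{t-1}\le1/100$ for all $i$ and $t$. Let $\mathcal C(g)$ be the set of sequences such that, for every $t$, some permutation of $(M_1^t,\dots,M_m^t)$ dominates $(g_1^t,\dots,g_m^t)$ coordinatewise. On this set $R(M)\le R(g)$.

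**Theorem 4.** *Let $\kappa_i(\mathbf x,\mathbf x')=x_ix_i'$ on $\{-1,0,1\}^m$, let $U=1$, and let $\delta\le\min\{1/m,10^{-10}\}$. Let $g$ be admissible with $\sqrt{2T\Lambda}\le R(g)\le T/100$. For every learner that accesses one kernel per round, even one that knows $g$, there is a fixed sequence in $\mathcal C(g)$ on which the hinge-loss regret satisfies*

$$\Pr\big(\mathrm{Reg}_T\ge10^{-5}R(g)\big)>\delta .$$

By Theorems 1 and 4, the minimax regret on $\mathcal C(g)$ at confidence $1-\delta$ is $\Theta(R(g))$, and one algorithm attains it for all these $g$ at once. The case $g=0$ gives the worst-case rate $\Theta(\sqrt{mT\ln(1/\delta)})$.

Admissibility costs only constants. Given any sequence, sort its record lags at each time, replace the smallest by zero, and divide by 200. The result $g$ is admissible, the sequence belongs to $\mathcal C(g)$, and (1) gives $R(g)=\Theta(\sqrt{T\Lambda}+R(M))$.

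## Conclusions

With one kernel evaluated per round, the regret of kernel selection is governed by how far and how early the kernels fall behind. Equation (1) describes this dependence up to constants at small failure probabilities.

Our results assume a known radius and horizon. The constants are large, and we report no experiments. We do not know the best logarithmic factor for the expected regret on general profiles. We also do not know whether the bound of Theorem 1, which depends only on the data, can be attained in the running time of the linear version.

## Appendix

### Proof of Theorems 1 and 2

A quantity is *predictable* if it is determined before $i_s$ is drawn. It may depend on $(\mathbf x_s,y_s)$. We write $\mathrm E_s$ for the expectation over this draw.

Fix a kernel $i$ and a scale $\sigma\in\mathcal S$, and put $\eta=\Lambda/\sigma$. Scales never decrease, so the rounds with $\sigma_i^s=\sigma$ form an interval, which we call a *phase*. Below, $J$ denotes an initial segment of this phase. We drop the index $i$ from $u$ and $b$, and write

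$$b(J)=\sum_{s\in J}b^s,\qquad V(J)=\sum_{s\in J}\eta(u^s)^2 .$$

Since $\sigma\ge\sqrt{T\Lambda}\ge\Lambda\ge3$,

$$\eta\le1,\qquad\eta T\le\sigma,\qquad2/\eta\le\sigma.\tag{3}$$

The scales of the phases of kernel $i$ up to time $t$ sum to at most $2\sigma_i^t$. We use this whenever we sum over phases.

We also use the standard bound for projected gradient descent (Zinkevich 2003). On a unit ball, with step $\eta$, any starting point and gradients $\nabla_s$, the linear regret is at most $2/\eta+\frac\eta2\sum_s\|\nabla_s\|^2$.

**Lemma 5.** *Let $z_s\in[-1,1]$ be predictable and let $a\ge1$. With probability at least $1-e^{-a\Lambda}$, for all $J$,*

$$\sum_{s\in J}(u^s-1)z_s\le2b(J)+a\sigma .$$

*Proof.* In a round of the phase, $X=\eta u^sz_s$ satisfies

$$|X|\le1,\qquad\mathrm E_sX=\eta(1-b^s)z_s,\qquad\mathrm E_sX^2\le\eta b^s.$$

From $e^X\le1+X+X^2$ we get $\mathrm E_s\exp\big(\eta[(u^s-1)z_s-2b^s]\big)\le1$. The product of these exponentials, with factor one outside the phase, is a nonnegative supermartingale. Ville's inequality at level $e^{a\Lambda}$ gives the claim. ∎

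We take $a=1$ unless stated otherwise. Since $\eta(u^s)^2=u^sb^s$, the choice $z_s=b^s$ gives

$$V(J)\le3b(J)+\sigma.\tag{4}$$

We work on the event that (4) holds for all $i$, $\sigma$ and $J$. It fails with probability at most $m^2e^{-\Lambda}$.

**Lemma 6.** *Let $k_s$ be predictable affine functions with $|k_s|\le3$ on $\mathcal F_i$ and $\|\nabla k_s\|\le1$. Outside a further event of probability $e^{-\Lambda}$, for all $J$ and all $f\in\mathcal F_i$,*

$$\sum_{s\in J}(u^s-1)k_s(f)\le8b(J)+5\sigma .$$

*Proof.* Let $v_s\in\mathcal F_i$ be the iterates of projected gradient ascent with step $\eta$ on the functions $(u^s-1)k_s$ during the phase. They are predictable. By (3), (4) and $(u^s-1)^2\le1+(u^s)^2$,

$$\sum_J(u^s-1)\big(k_s(f)-k_s(v_s)\big)\le\frac2\eta+\frac{\eta T+V(J)}2\le2\sigma+\frac32b(J).$$

Lemma 5 with $z_s=k_s(v_s)/3$ gives $\sum_J(u^s-1)k_s(v_s)\le6b(J)+3\sigma$. Add the two bounds. ∎

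**Lemma 7.** *On every run, for all $J$ and $f\in\mathcal F_i$,*

$$\sum_{s\in J}\big(\bar c_s-u^sh_i^s(f)\big)\le48\sigma+\tfrac9{16}V(J)-14b(J).$$

*Under (4), the right side is at most $49\sigma-12b(J)$.*

*Proof.* Let $r_j^s=\bar c_s-c_j^s$. Then $|r_j^s|\le u_j^s+15$, so $|\eta_j^sr_j^s|/32\le1/2$ and all weights stay positive.

Step 5 preserves the total weight, because $\sum_jw_j^s\eta_j^sr_j^s$ is proportional to $\sum_jp_j^sr_j^s=0$. Each reset adds at most one. So the total weight never exceeds $m|\mathcal S|\le e^\Lambda$.

Kernel $i$ starts the phase with weight one, so $\sum_J\ln(1+\eta r_i^s/32)\le\Lambda$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the bound $(r_i^s)^2\le2(u^s)^2+450$, and (3), we get

$$\sum_Jr_i^s\le32\sigma+\frac\eta{32}\sum_J(r_i^s)^2\le47\sigma+\frac{V(J)}{16}.$$

The gradient descent bound for Step 6 gives

$$\sum_Ju^s\big(\ell_s(f_i^s)-h_i^s(f)\big)\le\sigma+V(J)/2.\tag{5}$$

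Add these inequalities and substitute $c_i^s=u^s\ell_s(f_i^s)-14b^s$. ∎

Summing Lemma 7 over phases and using $h_i^s\le\phi_i^s$ gives $A_t-Z_i^t\le98\sigma_i^t-12B_i^t$. Equivalently,

$$4B_i^t\le\Gamma_i^t+98\sigma_i^t.\tag{6}$$

So the accumulated uncertainty about a kernel can greatly exceed its scale only if its certified lag is also large.

Call $f\in\mathcal F_i$ *controlled* if, in every phase of kernel $i$ and for every $J$,

$$\sum_J(u^s-1)\phi_i^s(f)\le8b(J)+5\sigma .$$

The next lemma is the central step. Its bound does not involve the scale of the comparator's kernel.

**Lemma 8.** *If $f$ is controlled, then $A_t-L^t(f)\le216\max\{\sigma_0,Q_t\}$ for all $t$.*

*Proof.* Lemma 7 and $h_i^s\le\phi_i^s\le\ell_s$ show that, in a phase of scale $\sigma$,

$$\sum_J\big(\bar c_s-\ell_s(f)\big)\le54\sigma.\tag{7}$$

Now let $\sigma=\sigma_i^t$. Summing (7) over phases gives $A_t-L^t(f)\le108\sigma$. This proves the claim if $\sigma=\sigma_0$.

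Otherwise the current phase began in a round $\tau+1\le t$ with $\sigma_i^\tau\le\sigma/2$. By Step 8, either $Q_\tau>\sigma/2$ or $\Gamma_i^\tau>60\sigma$. In the first case, $108\sigma\le216Q_t$.

In the second case, since $f$ is controlled, $Z_i^\tau\le L^\tau(f)+8B_i^\tau+10\sigma_i^\tau$. Therefore

$$A_\tau-L^\tau(f)\le10\sigma_i^\tau-\Gamma_i^\tau<-55\sigma .$$

Adding (7) for the current phase gives $A_t-L^t(f)<0$. ∎

**Lags force the scales up.** Let $P_i^t=L_i^t$ in the exact version, and $P_i^t=\sum_{s\le t}\ell_s(f_i^s)$ in the linear version. Call $(i,\tau)$ *good* if some predictor attaining $L_*^\tau$ is controlled and

$$P_i^\tau\le Z_i^\tau+8B_i^\tau+10\sigma_i^\tau.\tag{8}$$

Suppose that $(i,\tau)$ is good and that $\sigma'=\sigma_i^{\tau+1}<\bar\sigma$. Step 8 gives $\Gamma_i^\tau\le120\sigma'$ and $Q_\tau\le\sigma'$. By (8) and (6),

$$P_i^\tau-A_\tau\le\Gamma_i^\tau+16B_i^\tau+10\sigma'\le5\Gamma_i^\tau+402\sigma'\le1002\sigma'.$$

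Lemma 8 gives $A_\tau-L_*^\tau\le216\sigma'$. Hence

$$P_i^\tau-L_*^\tau\le1218\,\sigma_i^{\tau+1}.\tag{9}$$

We now show that enough pairs are good.

*Linear version.* Apply Lemma 6 to $k_s=h_i^s$ for all $i$ and $\sigma$. Then every predictor is controlled. Apply Lemma 5 to $z_s=-\ell_s(f_i^s)$ for all $i$ and $\sigma$. With (5) and (4), this gives

$$\sum_J\ell_s(f_i^s)\le\sum_Ju^sh_i^s(f)+\tfrac72b(J)+\tfrac52\sigma\qquad\text{for all }f\in\mathcal F_i.$$

Summing over phases proves (8). So all pairs are good, outside a further event of probability $2m^2e^{-\Lambda}$. By (9), $\sigma_i^t<\bar\sigma$ implies $\widetilde M_i^{t-1}\le1218\sigma_i^t$.

*Exact version.* For each $i$ and each $\sigma\in\mathcal S\setminus\{\bar\sigma\}$, let $\tau(i,\sigma)$ be the first time at which $D_i^\tau>1218\sigma$, if there is one. These *checkpoints* are deterministic, and there are fewer than $m^2$ of them.

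Fix a predictor attaining $L_*^\tau$ for each checkpoint and for $\tau=T$. By Lemma 5 with $z_s=\ell_s(f)$, all these predictors are controlled, except with probability $m^3e^{-\Lambda}$.

For a checkpoint $\tau$ of kernel $i$, fix a minimizer $f^\circ$ of $L^\tau$ over $\mathcal F_i$. By first-order optimality and the subdifferential sum rule, there are $\nabla_s\in\partial\ell_s(f^\circ)$ with $\langle\sum_{s\le\tau}\nabla_s,f-f^\circ\rangle\ge0$ on $\mathcal F_i$. The deterministic affine functions

$$k_s(f)=\ell_s(f^\circ)+\langle\nabla_s,f-f^\circ\rangle$$

therefore satisfy $k_s\le\ell_s$ and $\sum_{s\le\tau}k_s(f)\ge L_i^\tau$ on $\mathcal F_i$. Apply Lemma 6 to $-k_s$, taken to be zero for $s>\tau$, and sum over phases. For all $f\in\mathcal F_i$,

$$L_i^\tau\le\sum_{s\le\tau}k_s(f)\le\sum_{s\le\tau}u_i^s\ell_s(f)+8B_i^\tau+10\sigma_i^\tau .$$

Minimizing over $f$ gives (8). This holds at all checkpoints, outside a further event of probability $m^3e^{-\Lambda}$.

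By (9), the scale of kernel $i$ exceeds $\sigma$ in every round after $\tau(i,\sigma)$. So $\sigma_i^t<\bar\sigma$ implies $M_i^{t-1}\le1218\sigma_i^t$.

**The cost of exploration.** From here on, read $\widetilde M$ for $M$ in the linear version, and put $R=R(M)$. Record lags grow by at most $2\le\sigma_0$ per round, so $\sigma_i^t<\bar\sigma$ implies $M_i^t\le1219\sigma_i^t$.

One round adds at most $m\Lambda/\sigma_0\le\sigma_0$ to $Q$, because $m\le T$. So the rounds with $Q_{t-1}\le R$ contribute at most $R+\sigma_0$ in total.

In any other round, either $\sigma_i^t=\bar\sigma$, or $\sigma_i^t\ge Q_{t-1}>R$ and $R+M_i^t\le1220\sigma_i^t$. By (1),

$$Q_T\le R+\sigma_0+\frac{mT\Lambda}{\bar\sigma}+1220\,\Lambda\sum_{t,i}\frac1{R+M_i^t}\le1221R+2\sigma_0 .$$

**The learner's loss.** We have

$$\ell_t(f_{i_t}^t)-\bar c_t=b_{i_t}^t\ell_t(f_{i_t}^t)+14\sum_jp_j^tb_j^t,\qquad p_j^tb_j^t\le\eta_j^t.$$

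Since $e^x\le1+2x$ on $[0,1]$, we have $\mathrm E_t\exp(b_{i_t}^t-2\sum_j\eta_j^t)\le1$. By Markov's inequality, with probability at least $1-e^{-a\Lambda}$,

$$\sum_t\ell_t(f_{i_t}^t)\le A_T+16Q_T+a\Lambda.\tag{10}$$

Take $a=1$ and apply Lemma 8 to the controlled predictor attaining $L_*^T$. This gives

$$\mathrm{Reg}_T\le232Q_T+217\sigma_0\le3\cdot10^5(R+\sigma_0).$$

In either version the total failure probability is at most $4m^3e^{-\Lambda}=\delta$. This proves Theorem 2 and the first part of Theorem 1.

**Expectation.** Let the sequence be fixed, let $f\in\mathcal F_i$ attain $L_*^T$, and let $a\ge1$. In each phase of kernel $i$, apply Lemma 5 at level $a$ to $z_s=b^s$ and to $z_s=\ell_s(f)$. The first part of Lemma 7 then gives $\sum_J(\bar c_s-\ell_s(f))\le50a\sigma$.

We always have $Q_T\le m\sigma_0$. With (10), it follows that $\mathrm{Reg}_T\le217am\sigma_0$, except with probability $(2m+1)e^{-a\Lambda}\le e^{1-a}$. Hence $\mathrm E[\max\{\mathrm{Reg}_T,0\}^2]=O(m^2\sigma_0^2)$.

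By Cauchy–Schwarz, the failure event of the first part contributes $O(m\sigma_0\sqrt\delta)$ to the expected regret. This is $O(\sigma_0)$ for $\delta=m^{-2}$. Finally, $\mathrm E_t\,\ell_t(f_{i_t}^t)=\sum_ip_i^t\ell_t(f_i^t)$. ∎

### Proof of Theorem 4

Put $R=R(g)$ and $c=10^{-5}$. Suppose that some learner has $\Pr(\mathrm{Reg}_T\ge cR)\le\delta$ on every sequence in $\mathcal C(g)$.

**Random sequences.** Let the labels be independent uniform signs, and let $x_{t,i}=y_t\xi_i^t$. The variables $\xi_i^t$ are independent of each other and of the labels. Each is either identically zero or a sign, and has mean $\mu_i^t\ge0$. Then $L_i^t=-|\sum_{s\le t}\xi_i^s|$.

Let $X_i^t=\sum_{s\le t}\mu_i^s$, and let $F$ be the event that $|\sum_{s\le t}\xi_i^s-X_i^t|\le R$ for all $i$ and $t$. Hoeffding's maximal inequality gives $\Pr(F^c)\le2me^{-\Lambda}\le\delta/8$. On $F$,

$$D_i^t\ge X_j^t-X_i^t-2R\qquad\text{for all }i,j,t.\tag{11}$$

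Let $\hat y_t$ be the learner's prediction clipped to $[-1,1]$. The learner's shifted loss is at least $-y_t\hat y_t$. Since $\mathrm E[y_t\mid x_{t,i}]=\mu_i^tx_{t,i}$, the mean of $y_t\hat y_t$ given the past and $i_t$ is at most $\mu_{i_t}^t$. So for each $j$,

$$\mathrm{Reg}_T\ge\sum_t(\xi_j^t-y_t\hat y_t)\ge\sum_t(\mu_j^t-\mu_{i_t}^t)+W_j,\tag{12}$$

where $W_j$ is the sum of the conditionally centered terms $\xi_j^t-y_t\hat y_t\in[-2,2]$. Thus $\mathrm EW_j=0$ and $\mathrm EW_j^2\le4T$. By Azuma–Hoeffding, $\Pr(W_j<-3R)\le e^{-9R^2/(8T)}\le\delta/8$.

**Blocks.** Let $t_0=\lceil8R\rceil\le9R$ and $H_k=2^kR$. For each $i\ge2$, divide the rounds after $t_0$ into consecutive blocks

$$J_{i,k}=\{t\in(t_0,T]:H_k\le R+g_i^t<2H_k\},\qquad k\ge0.$$

Call a block *long* if $|J_{i,k}|\ge64H_k$. By the slope condition, every nonempty block of kernel $i$ except possibly the last is long. The first block is always long, because $T\ge100R$.

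Consider the sum $\sum_t(R+g_i^t)^{-1}$. The first $t_0$ rounds contribute at most 9, and a short last block contributes less than 64. The sum is therefore at most three times the sum of $|J_{i,k}|/H_k$ over the long blocks of kernel $i$. Kernel 1 contributes $\Lambda T/R\le R/2$ to (1). It follows that

$$\Lambda\sum_{J_{i,k}\text{ long}}\frac{|J_{i,k}|}{H_k}\ge\frac R6.\tag{13}$$

For a long block $J=J_{i,k}$, let $N_J$ be the number of rounds of $J$ in which kernel $i$ is chosen, and put

$$\varepsilon_J=\frac{8H_k}{|J|}\le\frac18,\qquad n_J=\frac\Lambda{400\,\varepsilon_J^2}.$$

**The base distribution $\mathbb P_0$.** For $t\le t_0$, let $\xi_1^t=1$ and $\xi_i^t=0$ for $i\ge2$. Afterwards all variables are signs with mean $1/2$, except that kernel $i\ge2$ has mean $1/2-\varepsilon_J$ on each of its long blocks $J$.

For $t\le t_0$ and $i\ge2$ we have $D_i^t=t\ge g_i^t$. Just before block $J_{i,k}$,

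$$X_1-X_i=t_0+8(H_k-R)\in[8H_k,9H_k].$$

By (11), on $F$ we have $M_i^t\ge6H_k>g_i^t$ throughout this block. So on $F$ the sequence belongs to $\mathcal C(g)$, and

$$\mathbb P_0(\mathrm{Reg}_T\ge cR)\le2\delta.\tag{14}$$

**The alternatives $\mathbb P_J$.** Let $J=J_{i,k}$ be a long block with last round $\tau$. Up to $\tau$, the distribution $\mathbb P_J$ agrees with $\mathbb P_0$, except that kernel $i$ has mean $1/2+2\varepsilon_J$ on $J$. After $\tau$, let $\xi_i^t=1$ and $\xi_j^t=0$ for $j\ne i$. Then

$$X_i^\tau-X_1^\tau\ge16H_k-9H_k=7H_k.$$

On $F$ this sequence also belongs to $\mathcal C(g)$. For $t\le\tau$ the previous argument is unchanged. For $t>\tau$, inequality (11) gives

$$D_1^t\ge5H_k+t-\tau\ge g_i^t,$$

and, for $j\ne1,i$,

$$D_j^t\ge X_1^\tau-X_j^\tau-2R+t-\tau\ge g_j^\tau+t-\tau\ge g_j^t .$$

So exchanging the indices 1 and $i$ gives the required domination.

Under $\mathbb P_J$ we have $\sum_t(\mu_i^t-\mu_{i_t}^t)\ge7H_k-2\varepsilon_JN_J$. Also $2\varepsilon_Jn_J\le\Lambda T/R\le R$. By (12), the events $N_J<n_J$ and $W_i\ge-3R$ together imply $\mathrm{Reg}_T\ge3R$. Therefore

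$$\mathbb P_J(N_J<n_J)\le\delta+\delta/8+\delta/8\le2\delta .$$

**Change of measure.** Stop the interaction at the end of $J$, or earlier if the learner chooses $i$ for the $\lceil n_J\rceil$-th time in $J$, before it receives that observation. The stopped transcript determines whether $N_J<n_J$.

This transcript contains fewer than $n_J$ observations whose laws differ under $\mathbb P_0$ and $\mathbb P_J$. Each has Kullback–Leibler divergence at most its $\chi^2$ divergence, which is at most $(3\varepsilon_J)^2/(1-(3/4)^2)\le21\varepsilon_J^2$. By the chain rule and $\Lambda\le4\ln(1/\delta)$, the divergence between the two laws of the transcript is at most $0.21\ln(1/\delta)$.

If $\mathbb P_0(N_J<n_J)\ge1/2$, data processing would make this divergence at least $\frac12\ln\frac1{2\delta}-\ln2$, which is larger. Hence $\mathbb P_0(N_J\ge n_J)>1/2$ for every long block.

**The cost under $\mathbb P_0$.** Summing over long blocks, define

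$$Y=\sum_J\varepsilon_Jn_J\,I(N_J\ge n_J),\qquad Y_0=\sum_J\varepsilon_Jn_J .$$

Then $Y\le Y_0$ and $\mathrm EY\ge Y_0/2$. By (13), $Y_0\ge R/19200$. Inequality (12) with $j=1$ gives $\mathrm{Reg}_T\ge Y+W_1$.

Split $\mathrm E[Y+W_1]$ according to the event in (14), and apply Cauchy–Schwarz to $W_1$ on that event:

$$\frac{Y_0}2\le cR+2\delta Y_0+\sqrt{8\delta T}\le cR+2\delta Y_0+\sqrt\delta\,R .$$

The last step uses $T\le R^2/(2\Lambda)$ and $\Lambda\ge4$. Since $\delta\le10^{-10}$, this forces

$$c\ge\frac{1/2-2\delta}{19200}-10^{-5}>1.5\cdot10^{-5},$$

contradicting $c=10^{-5}$. ∎
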